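# UNIQUENESS AND CONSTRUCTION OF MINIMAX DESIGNS AND ESTIMATORS FOR INTEGRALS OF ANALYTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The integral of a process in the Hardy class $\mathbf H^p$ is to be estimated from $N$ observations. For every $N$ and every $1<p\le\infty$, we prove that exactly one pair of sampling design and estimator is minimax, nonlinear estimators being allowed, and we construct it. The estimator is a Gauss formula for a modified weight and has positive coefficients. The pair is the limit of an explicit iteration that converges geometrically from any initial design. Optimal designs of consecutive sizes interlace.

Uniqueness and convergence extend to weights satisfying a log-concavity condition, to convex symmetric domains of analyticity, and to observations of derivatives. The same theorem gives uniqueness in the Fisher–Micchelli extremal problem for Blaschke products with real zeros of prescribed multiplicities.

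## 1. INTRODUCTION

To estimate the integral
$$I(X)=\int_{-1}^1\phi(t)X(t)\,dt$$
of a random process from $N$ observations, one must decide where to observe the process and how to combine the observations. Is there a single best way of doing so, and can it be computed?

For processes of finite smoothness, asymptotically optimal solutions were found by Sacks and Ylvisaker (1966) and Benhenni and Cambanis (1992). Eubank, Smith and Smith (1981) gave conditions for an optimal design of fixed size to be unique. The parallel theory of quadrature in Sobolev classes is surveyed by Bojanov (2005).

Benhenni and Istas (1998) introduced the classes $\mathbf H^p$ of analytic processes and reduced the minimax problem to quadrature in the Hardy space $H^p$. They gave optimal estimators for $p=2$ and, following Bojanov (1974), for $p=\infty$. They left open the determination of the optimal design for $p<\infty$, and of the optimal estimator for $p\ne2,\infty$. Even for $p=\infty$, their design is defined by a nonconvex minimization.

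The deterministic problem goes back to Wilf (1964). Optimal formulas exist (Barrar, Loeb and Werner (1974), Bojanov (1979)), and for $\phi=1$ the exact order of their error is known (Andersson and Bojanov (1984)). Much less is known about uniqueness.

For $p=2$ the problem amounts to rational approximation of a Markov function. Baratchart and Wielonsky (1993) proved uniqueness when the support of the weight is short. Baratchart, Stahl and Wielonsky (2001) proved it for large $N$ and Szegő weights on a compact subinterval; see also Baratchart and Yattselev (2009). Braess and Dyn (1986) obtained related uniqueness theorems for monosplines with totally positive kernels. For $p=\infty$, special cases are due to Uluchev (1988) and Osipenko (1989, 2000). For $1<p<\infty$, $p\ne2$, we know of no uniqueness theorem valid for all $N$, and of no method proved to find the optimal formula.

We solve both problems of Benhenni and Istas for all $N$ and all $1<p\le\infty$. Theorem 6.3 shows that, for a class of weights containing $\phi=1$ and all admissible Jacobi weights, there is exactly one minimax design and one minimax estimator. Put $\beta_j(t)=(t-t_j)/(1-t_jt)$ and $B=\beta_1\cdots\beta_N$. The estimator is $\sum c_jX(t_j)$, with
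$$c_j=\int_{-1}^1\frac{f(t)}{f(t_j)}\,\bigl(1-\beta_j(t)^4\bigr)\prod_{k\ne j}\frac{\beta_k(t)^2}{\beta_k(t_j)^2}\,\phi(t)\,dt>0. \tag{1.1}$$
Here the design and the outer function $f\in H^p$ satisfy
$$\int_{-1}^1\frac{1-\beta_j^2}{\beta_j}\,B^2f\phi\,dt=0\quad(1\le j\le N),\qquad
|f(e^{i\theta})|=\Bigl(\int_{-1}^1\frac{1-t^2}{|e^{i\theta}-t|^2}\,B^2f\phi\,dt\Bigr)^{1/p}. \tag{1.2}$$
Theorem 5.1 obtains them by a geometrically convergent iteration, each step of which computes the zeros of one orthogonal polynomial and one outer function. Theorem 7.1 shows that the optimal designs share the symmetry, monotonicity and interlacing properties of Gaussian nodes.

Several ingredients are borrowed. Gauss formulas with a rational factor in the weight, and the use of Markov's theorem to follow their nodes, appear in Van Assche and Vanherwegen (1993). Feeding nodes back as poles is the idea of the algorithm of Gugercin, Antoulas and Beattie (2008) for $H^2$. Equations like the second one in (1.2) come from Fisher and Micchelli (1980) and Fisher and Stessin (1991). Log-concavity plays the part it has in scalar quantization (Kieffer (1983)).

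The new difficulty for general $p$ is that $f$ depends on the design through a nonlinear integral equation. We turn the minimax problem into a joint minimization over the design and a second unknown, the boundary modulus of the factor that modifies the weight. In this unknown the iteration is expressed through a Christoffel function, and it preserves the likelihood ratio order. Convergence then follows by comparing the iterates with translates of a solution.

## 2. NOTATIONS AND DEFINITIONS

Throughout, $1<p\le\infty$ and $1/p+1/q=1$. The weight $\phi\ge0$ is locally bounded, belongs to $L^q(-1,1)$, and is not zero almost everywhere. The norm of $H^p$ is taken with respect to $d\theta/2\pi$. We call $f\in H^p$ *real* if it is real on $(-1,1)$. The standard facts on Hardy spaces used below are in Duren (1970). We write $u\asymp v$ when $u/v$ lies between two positive constants.

DEFINITION 2.1. The class $\mathbf H^p$ consists of the centered processes $X(z)$, $|z|<1$, that are analytic in quadratic mean, real on $(-1,1)$, and such that $(\mathbb E|X(re^{i\theta})|^2)^{1/2}$ has norm at most $1$ in $L^p(d\theta/2\pi)$ for every $r<1$.

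Fix integers $\nu_1,\dots,\nu_N\ge1$. A design $T=(t_1<\dots<t_N)$ in $(-1,1)$ provides the data
$$X_T=\bigl(X^{(k)}(t_j):0\le k<\nu_j,\ 1\le j\le N\bigr).$$
Ordinary sampling is the case $\nu_j=1$.

DEFINITION 2.2. An estimator is a Borel function $\alpha$ of the data. The pair $(T,\alpha)$ is *minimax* if it minimizes
$$\mathcal R(T,\alpha)=\sup_{X\in\mathbf H^p}\mathbb E\bigl(I(X)-\alpha(X_T)\bigr)^2 .$$

If $\eta$ is a real random variable with $\mathbb E\eta^2\le1$, then $z\mapsto\mathbb E\,X(z)\eta$ is a real function in the unit ball of $H^p$. By the Fejér–Riesz inequality, $I(X)$ therefore converges in quadratic mean. For linear $\alpha$ we also get, as in Benhenni and Istas (1998),
$$\mathcal R(T,\alpha)\le\sup\bigl\{(I(f)-\alpha(f_T))^2: f\text{ real},\ \|f\|_{H^p}\le1\bigr\}. \tag{2.1}$$

We pass to the strip $|\operatorname{Im}\zeta|<\pi/2$ by $z(\zeta)=\tanh(\zeta/2)$. Writing $t_j=z(a_j)$, we identify a design with a point of $\Delta=\{a\in\mathbb R^N:a_1<\dots<a_N\}$. For real $f\in H^p$ put
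$$F=(f\circ z)\,(z'/\pi)^{1/p},\qquad w=\pi^{1/p}(\phi\circ z)\,(z')^{1/q}.$$
Then $w\in L^q(\mathbb R)$, and
$$\|f\|_{H^p}=\|F(\cdot+i\pi/2)\|_p,\qquad I(f)=\int Fw .$$
Integrals without limits are over $\mathbb R$ unless a measure is indicated.

DEFINITION 2.3. The weight satisfies *condition (L)* if $w$ is log-concave. Equivalently, $\phi(t)(1-t^2)^{1/q}$ is a log-concave function of $x$, where $t=\tanh(x/2)$.

Since $1\mp t=2/(1+e^{\pm x})$, condition (L) holds for $\phi=1$ and for every Jacobi weight in $L^q$. It is preserved when $\phi$ is multiplied by the indicator of an interval meeting the interior of its support.

Let $P(x)=1/(\pi\cosh x)$. This is an even probability density, and
$$e^{-|x|}P(y)\le P(y-x)\le e^{|x|}P(y). \tag{2.2}$$
For $h\ge0$ write
$$[h]=\exp(P*\log h).$$
When $P\log h$ is integrable, $[h]$ extends to the outer function of the strip with modulus $h(y)$ at $y\pm i\pi/2$. The map $h\mapsto[h]$ is multiplicative, and $[h]\le P*h$ by Jensen's inequality.

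Fix real exponents $m_1,\dots,m_N>1$, and put $M=\sum m_j$ and $\kappa=1/(\min m_j-1)$. For ordinary sampling we shall take $m_j=2$. Define
$$S_a(x)=\prod_j|\sinh(x-a_j)|^{m_j},\quad C_a(y)=\prod_j\cosh^{m_j}(y-a_j),\quad B_a(x)=\prod_j\Bigl|\tanh\frac{x-a_j}2\Bigr|^{m_j}.$$
The function $1+\cosh\zeta=2/(1-z^2)$ is outer, with boundary modulus $\cosh y$. Hence $[\cosh]=1+\cosh$, and
$$B_a=S_a/[C_a]. \tag{2.3}$$
In the variable $t$ we have $B_a=\prod|\beta_j|^{m_j}$. Sections 3 to 5 deal with the minimization over $\overline\Delta$ of
$$J(a)=\sup\Bigl\{\int B_a[g]\,w:\ g\ge0,\ \|g\|_p\le1\Bigr\}. \tag{2.4}$$

Inequalities between vectors are coordinatewise, and $a+s$ means $(a_j+s)_j$. For nonnegative functions, $W\preceq\widetilde W$ means that $\widetilde W/W$, with values in $[0,\infty]$, is nondecreasing on $\{W+\widetilde W>0\}$. Note that
$$a\le a'\ \Longrightarrow\ 1/C_a\preceq1/C_{a'}, \tag{2.5}$$
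and that (L) implies $w\preceq w(\cdot-s)$ for $s\ge0$.

## 3. GAUSSIAN NODES AND THE LIKELIHOOD RATIO ORDER

Let $\mathcal W$ be the set of locally bounded $W\ge0$ with $0<\int W\cosh^M<\infty$. For $W\in\mathcal W$ put
$$G_W(a,y)=\frac{P*(S_aW)(y)}{C_a(y)},\qquad E_j(a)=\int\frac{S_a(x)W(x)}{\sinh(x-a_j)}\,dx .$$
The identity
$$\coth(x-a_j)-\tanh(y-a_j)=\frac{\cosh(x-y)}{\sinh(x-a_j)\cosh(y-a_j)}$$
gives
$$\frac{\partial G_W}{\partial a_j}(a,y)=-\frac{m_jE_j(a)}{\pi\,C_a(y)\cosh(y-a_j)}. \tag{3.1}$$
The sign of this derivative does not depend on $y$.

LEMMA 3.1. *The system $E_1=\dots=E_N=0$ has exactly one solution $b(W)$ in $\Delta$. For every $y$, this solution is the unique minimizer of $G_W(\cdot,y)$ on $\overline\Delta$. It depends continuously on $W$ in $L^1(\cosh^Mx\,dx)$. At $b=b(W)$, the Jacobian matrix of $(E_j)$ is diagonal with entries $-D_j$, where*
$$D_j=(m_j-1)\int\frac{\cosh(x-b_j)}{\sinh^2(x-b_j)}\,S_bW\,dx>0 .$$

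The existence and uniqueness of such nodes are classical in Gauss–Turán quadrature; see Bojanov, Braess and Dyn (1986). We include a proof for real exponents.

*Proof.* Fix $y$ and substitute $\tau=\tanh(x-y)$, $\tau_j=\tanh(a_j-y)$. Then
$$G_W(a,y)=\int\prod_j|\tau-\tau_j|^{m_j}\,d\omega(\tau), \tag{3.2}$$
where $\omega$ is the image of $\pi^{-1}\cosh^{M-1}(x-y)W(x)\,dx$. This is a finite measure on $(-1,1)$ with a locally bounded density.

Take a minimizer of (3.2) on the simplex $-1\le\tau_1\le\dots\le\tau_N\le1$. No node is at $\pm1$, because moving the nodes at an endpoint inwards gives a negative derivative.

Suppose several nodes coincide at $c$. Split them into two consecutive groups with total exponents $\mu,\mu'$, and move the groups to $c-\mu'\varepsilon$ and $c+\mu\varepsilon$. Outside the interval between these points, the integrand decreases by the arithmetic–geometric mean inequality, and the total gain is at least a constant times $\varepsilon^2$. Inside it, the loss is $O(\varepsilon^{\mu+\mu'})=o(\varepsilon^2)$. Thus every minimizer has distinct interior nodes, and solves the system by (3.1).

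Up to positive factors, the equations of the system are
$$e_j:=\int\frac{\prod_k|\tau-\tau_k|^{m_k}}{\tau-\tau_j}\,d\omega=0 .$$
For $k\ne j$ we have $\partial e_j/\partial\tau_k=-m_k(e_j-e_k)/(\tau_j-\tau_k)$, which vanishes at a solution. Direct differentiation gives $\partial E_j/\partial a_j=-D_j$. This proves the assertion on the Jacobian at every solution.

The equations say that $\prod_k|\tau-\tau_k|^{m_k-1}\operatorname{sgn}(\tau-\tau_k)$ is $\omega$-orthogonal to all polynomials of degree less than $N$. In this form the condition is closed with respect to the nodes in the closed simplex, the exponents and $\omega$. It forces $N$ sign changes in $(-1,1)$, hence distinct interior nodes.

Keep $\omega$ fixed and move the exponents linearly to $(2,\dots,2)$. By compactness and the implicit function theorem, the number of solutions stays constant. At the end it is one, given by the zeros of the $N$th orthogonal polynomial of $\omega$. This proves uniqueness. Continuity follows from closedness and uniqueness. ∎

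The minimum value
$$\Lambda_W(y)=G_W(b(W),y)$$
is a Christoffel function. Both $b$ and $\Lambda$ commute with translations of $W$. The assertion on the nodes in part (i) below is a form of Markov's theorem (Szegő (1975), §6.12).

LEMMA 3.2. *Let $W,\widetilde W\in\mathcal W$.*

(i) *If $W\preceq\widetilde W$, then $b(W)\le b(\widetilde W)$ and $\Lambda_W\preceq\Lambda_{\widetilde W}$. All $N$ inequalities between the nodes are strict unless $W$ and $\widetilde W$ are proportional almost everywhere.*

(ii) *If $\eta$ is bounded, then*
$$\|b(We^\eta)-b(W)\|_\infty\le\kappa\|\eta\|_\infty,\qquad \|\log(\Lambda_{We^\eta}/\Lambda_W)\|_\infty\le\|\eta\|_\infty .$$

*Proof.* Consider a path $W_s$ with $\partial_sW_s=\rho_sW_s$, where $\rho_s$ is bounded locally uniformly in $s$. Put $b=b(W_s)$. Lemma 3.1 and (3.1) give
$$D_j\,\partial_sb_j=\int\frac{\rho_s(x)}{\sinh(x-b_j)}\,S_bW_s\,dx,\qquad
\partial_s\log\Lambda_{W_s}=\frac{P*(\rho_sS_bW_s)}{P*(S_bW_s)}. \tag{3.3}$$
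For (ii), take $W_s=We^{s\eta}$ and use $1/|\sinh|\le\cosh/\sinh^2$.

For (i), take $W_s=(1-s)W+s\widetilde W$ with $0<s<1$. Then $\rho_s$ is bounded and nondecreasing on $\{W_s>0\}$. Since $E_j=0$, we may subtract from $\rho_s$, in the first integral, a constant separating its values on the two sides of $b_j$. The integrand becomes nonnegative, and it vanishes almost everywhere only in the proportional case.

The $y$-derivative of the last quotient in (3.3) is the covariance of $\rho_s(x)$ and $\tanh(x-y)$ under the probability proportional to $P(x-y)S_bW_s\,dx$. Both functions are nondecreasing, so this covariance is nonnegative. Integrate in $s$, using continuity at $s=0$ and $s=1$. ∎

## 4. REDUCTION TO A FIXED POINT PROBLEM

Condition (L) is not used in this section. We first fix the behavior at infinity of the unknown function.

LEMMA 4.1. *There is a positive $g_0\in L^p$, with $\log g_0$ Lipschitz, such that $g_0\asymp(P*(w[g_0]))^{1/p}$.*

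*Proof.* For $p=\infty$ take $g_0=1$. Otherwise iterate the pointwise increasing map $g\mapsto g^+=(P*(w[g]))^{1/p}$, starting from $\varepsilon P^{1/p}$.

By (2.2), the first iterate is at least $(c\varepsilon P)^{1/p}$ for some $c>0$ independent of $\varepsilon$. The sequence is therefore increasing if $\varepsilon$ is small. It is bounded in $L^p$, since $\|g^+\|_p^p\le\|w\|_q\|g\|_p$. The logarithms of its terms are $1/p$-Lipschitz by (2.2). The limit is a fixed point, by monotone convergence. ∎

Fix any $g_0$ as in the lemma. It is bounded, and $g_0\ge cP^{1/p}$. For $\phi=1$ one can take $g_0(y)=((1+|y|)^qe^{-|y|})^{1/p}$, since then $w[g_0]\asymp(1+|x|)^{q-1}e^{-|x|}$.

Let $\mathcal H$ be the set of continuous functions $h\asymp g_0\cosh^{-M}$. It is invariant under translations, complete for the distance $\|\log(h/\tilde h)\|_\infty$, and contains $g_0/C_a$ for every $a$. For $h\in\mathcal H$ the function $W_h=w[h]$ belongs to $\mathcal W$. Define
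$$U(a,h)=\Bigl\|\frac{G_{W_h}(a,\cdot)}{h}\Bigr\|_q,\qquad \Phi_ah=\frac{\bigl(P*(S_aW_h)\bigr)^{1/p}}{C_a}.$$

We check that $U$ is finite and that $\Phi_a$ maps $\mathcal H$ into itself. Put $\sigma=w[g_0]\in L^1$. By (2.3), $S_aW_h\asymp B_a\sigma$. We have $B_a\le1$ everywhere and $B_a\ge1/2$ outside a compact set. Hence (2.2) gives
$$P*\sigma\le2P*(B_a\sigma)+cP\le c'P*(B_a\sigma).$$
So $P*(S_aW_h)\asymp P*\sigma$, and both assertions follow from Lemma 4.1.

The map $\Phi_a$ is a contraction of ratio $1/p$. Denote its fixed point by $h_a$, and put $g_a=C_ah_a$, so that
$$g_a=\bigl(P*(B_a[g_a]w)\bigr)^{1/p}. \tag{4.1}$$
The iteration of this paper is the map
$$\Phi h=\Phi_{b(W_h)}h=\Lambda_{W_h}^{1/p}\;C_{b(W_h)}^{-1/q}. \tag{4.2}$$

THEOREM 4.2. (i) *For $a\in\overline\Delta$ and $h\in\mathcal H$,*
$$J(a)=U(a,h_a)\le U(a,\Phi_ah)\le U(a,h).$$
*The supremum in (2.4) is attained at $g_a/\|g_a\|_p$.*

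(ii) *The function $J$ attains its minimum on $\overline\Delta$. If $a$ is a minimizer, or a local minimizer lying in $\Delta$, then $a=b(W_{h_a})$ and $\Phi h_a=h_a$.*

*Proof.* (i) Let $\|g\|_p\le1$. By (2.3) and the inequalities of Jensen and Hölder,
$$\int B_a[g]w=\int S_aW_h\Bigl[\frac g{hC_a}\Bigr]\le\int S_aW_h\cdot P*\frac g{hC_a}=\int g\,\frac{G_{W_h}(a,\cdot)}h\le U(a,h). \tag{4.3}$$
Thus $J(a)\le U(a,h)$ for every $h$.

For $h=h_a$, the quotient $G_{W_h}(a,\cdot)/h$ equals $g_a^{p-1}$ if $p<\infty$, and $P*(B_aw)$ if $p=\infty$. In both cases
$$U(a,h_a)=\|g_a\|_p^{-1}\int B_a[g_a]w\le J(a).$$

For the last inequality of (i), put $A=P*(S_aW_h)$ and $r=\Phi_ah/h=A^{1/p}/(hC_a)$. Using the inequalities of Hölder and Jensen, and $q-1=q/p$,
$$U(a,\Phi_ah)^q=\int\frac{\bigl(P*(S_aW_h[r])\bigr)^q}{A^{q-1}}\le\int S_aW_h[r^q]\le\int Ar^q=U(a,h)^q .$$

(ii) Allow coordinates $a_j=\pm\infty$, the corresponding factor of $B_a$ being $1$. Since $|J(a)-J(a')|\le\|(B_a-B_{a'})w\|_q$, the function $J$ is continuous on the resulting compact set. If $a$ has infinite coordinates, replace them by finite ones in the same order. The new point $a'$ has $B_{a'}<B_a$ almost everywhere. As the supremum defining $J(a')$ is attained, $J(a')<J(a)$. So the minimum is attained in $\overline\Delta$.

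Let $a$ be a minimizer and $b=b(W_{h_a})$. If $b\ne a$, Lemma 3.1 gives
$$J(b)\le U(b,h_a)<U(a,h_a)=J(a),$$
which is impossible.

Finally, let $a\in\Delta$ be a local minimizer. If some $E_j(a)$, computed with $W_{h_a}$, were nonzero, then by (3.1) a small move of $a_j$ would strictly decrease $G_{W_{h_a}}(a,y)$ for all $y$ at once. This gives the same contradiction. ∎

## 5. UNIQUENESS AND RATE OF CONVERGENCE

THEOREM 5.1. *Assume (L). Then $J$ has a unique minimizer $a^*$ on $\overline\Delta$. It lies in $\Delta$ and is the only local minimizer there. Moreover $h^*=h_{a^*}$ is the only fixed point of $\Phi$.*

*Given any $h^{(0)}\in\mathcal H$, put $h^{(n+1)}=\Phi h^{(n)}$ and $a^{(n)}=b(W_{h^{(n)}})$. There are $K<\infty$ and $\vartheta<1$ such that*
$$\|a^{(n)}-a^*\|_\infty+\|\log(h^{(n)}/h^*)\|_\infty\le K\vartheta^n\qquad(n\ge0). \tag{5.1}$$

*Proof.* By Theorem 4.2, $\Phi$ has a fixed point $h^*$. Put $V=[h^*]$, $W^*=wV$ and $a^*=b(W^*)$. It suffices to prove (5.1). Applied to an iteration started at another fixed point, it shows that $h^*$ is unique, and Theorem 4.2(ii) gives the remaining assertions.

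For $s\ge0$ and $h\in\mathcal H$, let $\delta_s(h)$ be the uniform distance from the bounded function $\log(h^*(\cdot-s)/h)$ to the set of nondecreasing functions. This distance is attained, by Helly's selection theorem. Also put
$$\bar b(s)=b\bigl(w\,V(\cdot-s)\bigr).$$

*Step 1: for every $\bar s>0$ there is $\theta\in(0,1)$ such that*
$$\bar b(s)\le a^*+\theta s\qquad(0\le s\le\bar s). \tag{5.2}$$

By (L), $wV(\cdot-s)\preceq W^*(\cdot-s)$. For $s>0$ these functions are not proportional, since a nonzero element of $L^q$ that is nonnegative cannot be proportional to one of its translates. Lemma 3.2(i) gives $\bar b_j(s)<a_j^*+s$ for all $j$.

By (4.2), $\log h^*$ is Lipschitz. So $V'/V$ is bounded and continuous, and (3.3) applies to $\bar b$. It remains to show that $\bar b_j'(0)<1$.

Let $\Psi(x)=S_{a^*}(x)/\sinh(x-a_j^*)$. By (3.3), $D_j\bar b_j'(0)=-\int\Psi V'w$. Since $\Psi$ depends only on the differences $x-a_k^*$, Lemma 3.1 gives
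$$\int\Psi'Vw=-\sum_k\frac{\partial E_j}{\partial a_k}=D_j .$$
The function $w$ has bounded variation and vanishes at infinity, and $\Psi V$ is bounded and locally absolutely continuous. Integrating by parts and using $\int\Psi Vw=0$, we obtain for every real $\lambda$
$$D_j\bigl(1-\bar b_j'(0)\bigr)=\int(\Psi V)'w=-\int\Psi V\,e^{\lambda x}\,d\bigl(e^{-\lambda x}w\bigr).$$

All the nodes are interior to the interval $\{w>0\}$, because $E_k=0$ requires mass on both sides of $a_k^*$. Choose for $\lambda$ a supergradient of $\log w$ at $a_j^*$. Then $e^{-\lambda x}w$ is nondecreasing before $a_j^*$ and nonincreasing after it. It is continuous at the nodes and is not constant. Away from the nodes, $\Psi V$ has the strict sign of $x-a_j^*$. The right side is therefore positive, and (5.2) follows.

*Step 2: for $h\in\mathcal H$ and $s\ge0$,*
$$b(W_h)\le\bar b(s)+\kappa\,\delta_s(h), \tag{5.3}$$
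$$b(W_h)\le a^*+s\ \Longrightarrow\ \delta_s(\Phi h)\le\delta_s(h)/p. \tag{5.4}$$

Write $\log(h^*(\cdot-s)/h)=\psi+\eta$, with $\psi$ nondecreasing and $\|\eta\|_\infty=\delta_s(h)$. Put $\widetilde W=W_he^{P*\eta}$. Then
$$\widetilde W=wV(\cdot-s)e^{-P*\psi}\preceq wV(\cdot-s)\preceq W^*(\cdot-s).$$
The two parts of Lemma 3.2 give (5.3). By (4.2),
$$\log\frac{h^*(\cdot-s)}{\Phi h}=\frac1p\log\frac{\Lambda_{W^*(\cdot-s)}}{\Lambda_{\widetilde W}}+\frac1q\log\frac{C_{b(W_h)}}{C_{a^*+s}}+\frac1p\log\frac{\Lambda_{\widetilde W}}{\Lambda_{W_h}} .$$
The first term is nondecreasing by Lemma 3.2(i). Under the hypothesis of (5.4), so is the second, by (2.5). The third is at most $\delta_s(h)/p$ in absolute value, by Lemma 3.2(ii). This proves (5.4).

Taking $h=h^*$ in (5.4) gives $\delta_s(h^*)=0$. Thus $h^*\preceq h^*(\cdot-s)$ for all $s\ge0$. Consequently, for every $h$, the quantity $\delta_s(h)$ is nonincreasing in $s$.

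The reflection $x\mapsto-x$, with the order of the exponents reversed, preserves the hypotheses. Each upper bound on the nodes therefore has a corresponding lower bound.

*Step 3: the nodes stay bounded.* Put
$$r_n=\|a^{(n)}-a^*\|_\infty,\qquad \varepsilon_n=\|\log(h^{(n)}/h^*)\|_\infty,\qquad s_n=\kappa\varepsilon_0\sum_{0\le i<n}p^{-i},$$
with $p^0=1$ also for $p=\infty$. We claim that $\delta_{s_n}(h^{(n)})\le p^{-n}\varepsilon_0$.

This is clear for $n=0$. If it holds for $n$, then (5.3) and $\bar b(s)\le a^*+s$ give $a^{(n)}\le a^*+s_{n+1}$. Now (5.4), with $s=s_{n+1}\ge s_n$, gives the claim for $n+1$. Together with the reflected bound, this shows that $r_n\le\bar s:=\kappa q\varepsilon_0$ for all $n$.

*Step 4: geometric decay.* Choose $\theta$ as in Step 1 for this $\bar s$, valid also for the reflected problem. For $n\ge k\ge1$ put $s=\max_{n-k\le i<n}r_i$. Then $\delta_s(h^{(n-k)})\le\delta_0(h^{(n-k)})\le\varepsilon_{n-k}$. Apply (5.4) $k$ times, then (5.3) and (5.2). With the reflected bound, we get
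$$r_n\le\theta\max_{n-k\le i<n}r_i+\kappa p^{-k}\varepsilon_{n-k}.$$
On the other hand, $|\log(C_a/C_{a'})|\le M\|a-a'\|_\infty$. So (4.2) and Lemma 3.2(ii) give
$$\varepsilon_n\le\frac{\varepsilon_{n-1}}p+\frac Mq\,r_{n-1}.$$
Let $u_n=\max(r_n,\varepsilon_n/(2M))$. The two inequalities imply
$$u_n\le\max\Bigl(\theta+2M\kappa p^{-k},\ \frac1p+\frac1{2q}\Bigr)\max_{n-k\le i<n}u_i .$$
For $k$ large the factor is less than $1$. This proves (5.1). ∎

The constants $K$ and $\vartheta$ may depend on all the data, including $N$ and $h^{(0)}$.

The theorem also applies to the extremal problem that arises for $N$-widths and for the recovery of a whole function (Fisher and Micchelli (1980), Fisher and Stessin (1991)).

COROLLARY 5.2. *Let $1<r<p\le\infty$, and suppose that $\phi(t)(1-t^2)^{1-r/p}$ is an integrable log-concave function of $x$. For any positive integers $\nu_j$, the quantity*
$$\sup_{\|f\|_{H^p}\le1}\int_{-1}^1\Bigl|f\prod_j\beta_j^{\nu_j}\Bigr|^r\phi\,dt$$
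*has exactly one minimizer in $-1<t_1\le\dots\le t_N<1$, and its coordinates are distinct.*

*Proof.* Replace $f$ by the outer function with modulus $|f(e^{i\theta})f(e^{-i\theta})|^{1/2}$. This does not increase the norm and does not decrease $|f|$ on $(-1,1)$. Then $f^r$ ranges over the positive real outer functions in the unit ball of $H^{p/r}$. The quantity is thus $J(a)$, with $p/r$ in place of $p$ and $m_j=r\nu_j$. ∎

For $p=\infty$ this is the uniqueness of the Blaschke product of least $L^r(\phi)$ norm with ordered real zeros of given multiplicities.

## 6. CONSTRUCTION OF THE OPTIMAL ESTIMATOR

From now on $m_j=2\lceil\nu_j/2\rceil$. Then $M$ is even and $S_a$ is an entire function. Let $\mathcal P$ be the real span of
$$e^{(M-1-2k)\zeta},\qquad 0\le k\le M-1 .$$
Up to a common factor, these functions span the polynomials of degree less than $M$ in $e^{2\zeta}$.

Take $h\in\mathcal H$ and $b=b(W_h)$. Given a real $f\in H^p$, let $Q\in\mathcal P$ be the Hermite interpolant of $F/[h]$ with multiplicity $m_j$ at $b_j$. Define
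$$L_h(f)=\int QW_h .$$
The fundamental function attached to the derivative of order $m_j-1$ at $b_j$ is a multiple of $S_b/\sinh(\cdot-b_j)$, whose integral against $W_h$ is zero. Hence $L_h$ involves only derivatives of order at most $m_j-2\le\nu_j-1$. It is therefore a linear estimator for the design $b$.

The upper bound for the risk is the following.

THEOREM 6.1. *For every $h\in\mathcal H$ and $b=b(W_h)$, we have $\mathcal R(b,L_h)\le U(b,h)^2$.*

*Proof.* Let $f$ be real with $\|f\|_{H^p}\le1$, and put $g=|F(\cdot+i\pi/2)|$. The function
$$Z=\frac{F/[h]-Q}{S_b}$$
is analytic in the strip and real on $\mathbb R$, and $I(f)-L_h(f)=\int ZS_bW_h$.

Transferred to the disc, $Z$ belongs to the Smirnov class $N^+$. Indeed its numerator does, and by (2.3) its denominator is an outer function times a finite Blaschke product dividing the numerator. On the boundary,
$$|Z|\le\frac g{hC_b}+\frac{|Q|}{C_b}.$$
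The second term is bounded. The first is integrable against $P$, since $hC_b\ge cP^{1/p}$ and $g\in L^p$. By Smirnov's theorem $Z$ belongs to $H^1$ of the disc, so it is the Poisson integral of its boundary values. On the real line this reads
$$Z=P*\operatorname{Re}Z(\cdot+i\pi/2).$$

On the line $\operatorname{Im}\zeta=\pi/2$, the function $S_b=\pm C_b$ is real, while $Q$ is purely imaginary because its exponents are odd. Thus $Q/S_b$ does not contribute to $\operatorname{Re}Z$, and $|Z|\le P*(g/(hC_b))$ on $\mathbb R$. As in (4.3), we get $|I(f)-L_h(f)|\le U(b,h)$. Apply (2.1). ∎

The lower bound also determines the estimator. Its proof uses the fact that $\mathbf H^p$ contains non-Gaussian processes.

THEOREM 6.2. *For every $a\in\Delta$ and every estimator $\alpha$, linear or not, $\mathcal R(a,\alpha)\ge J(a)^2$. For given $a$, equality holds for at most one $\alpha$.*

*Proof.* Let $f_a$ be the outer function of norm $1$ corresponding to $[g_a]/\|g_a\|_p$, and let $\Pi_0(z)=\prod(z-t_j)^{m_j}$. For a real monic polynomial $\Pi$ of degree $M$ close to $\Pi_0$, put
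$$f_\Pi(z)=f_a(z)\,\frac{\Pi(z)}{z^M\Pi(1/z)} .$$
The quotient is a Blaschke product, so $f_\Pi$ is real and has norm $1$. By Theorem 4.2, $I(f_{\Pi_0})=J(a)>0$.

The map $\Pi\mapsto(f_\Pi^{(k)}(t_j))_{k<m_j}$ vanishes at $\Pi_0$. Its differential there sends a polynomial $\dot\Pi$ of degree less than $M$ to the Hermite data of $f_a\dot\Pi/(z^M\Pi_0(1/z))$, and so is invertible.

Fix a data vector $v$, completed by zeros where $\nu_j<m_j$. By the inverse function theorem, for small real $\varepsilon$ there is a real $f_\varepsilon$ of norm $1$ with data $\varepsilon v$ and
$$I(f_\varepsilon)=J(a)+\varepsilon\,\ell(v)+O(\varepsilon^2),$$
where $\ell(v)$ does not depend on $\alpha$.

Let $\xi$ equal $1/\varepsilon$ with probability $\varepsilon^2/(1+\varepsilon^2)$, and $-\varepsilon$ otherwise. It has mean $0$ and variance $1$, so $X=\xi f_\varepsilon\in\mathbf H^p$. Keeping only the first event,
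$$\mathcal R(a,\alpha)\ge\frac{(I(f_\varepsilon)-\varepsilon\alpha(v))^2}{1+\varepsilon^2}=J(a)^2+2\varepsilon J(a)\bigl(\ell(v)-\alpha(v)\bigr)+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ gives the bound. Since $\varepsilon$ can have either sign, equality forces $\alpha(v)=\ell(v)$ for every $v$. ∎

We can now state the main result.

THEOREM 6.3. *Let $1<p\le\infty$, $N\ge1$ and $\nu_1,\dots,\nu_N\ge1$.*

(i) *For every weight $\phi$ as in Section 2, the minimax risk is $(\min J)^2$. The minimax pairs are exactly the pairs $(a,L_{h_a})$ with $a$ a minimizer of $J$.*

(ii) *Under (L) there is exactly one minimax pair, namely $(a^*,L_{h^*})$. For the iteration of Theorem 5.1,*
$$\mathcal R(a^{(n)},L_{h^{(n)}})\le U(a^{(n)},h^{(n)})^2,$$
*and the right side decreases to the minimax risk at a geometric rate.*

(iii) *For ordinary sampling, every minimax pair satisfies (1.1) and (1.2).*

*Proof.* (i) If $a$ minimizes $J$, then $a=b(W_{h_a})$ and $U(a,h_a)=J(a)$ by Theorem 4.2. Theorem 6.1 gives $\mathcal R(a,L_{h_a})\le J(a)^2$. By Theorem 6.2, every pair not of this form has a strictly larger risk.

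(ii) Uniqueness follows from (i) and Theorem 5.1. By Lemma 3.1 and Theorem 4.2(i),
$$U(a^{(n+1)},h^{(n+1)})\le U(a^{(n)},h^{(n+1)})\le U(a^{(n)},h^{(n)}).$$
Lemma 3.2(ii) gives $U(a^{(n)},h^{(n)})\le e^{2\varepsilon_n}J(a^*)$, and $\varepsilon_n$ decays geometrically by (5.1).

(iii) Let $f$ correspond to $[g_a]$. The first equation of (1.2) is $E_j=0$, because $1/\sinh(x-a_j)=(1-\beta_j^2)/(2\beta_j)$. The second is (4.1), because
$$\frac{P(x-y)}{P(y)}=\frac{1-t^2}{|e^{i\theta}-t|^2}\qquad\text{when }e^{i\theta}=z(y+i\pi/2).$$
The formula $L_{h_a}$ is exact whenever $F/[h_a]\in\mathcal P$. Apply it to
$$[h_a]\cosh(x-a_j)\prod_{k\ne j}\sinh^2(x-a_k)=\tfrac14\,[g_a]\,(1-\beta_j^4)\prod_{k\ne j}\beta_k^2 .$$
This function vanishes at every node except the $j$th, which gives (1.1). ∎

REMARK 6.4. For ordinary sampling, one step of $\Phi$ takes the following form in the disc, up to constant factors that affect neither nodes nor estimators. Suppose we have points $s_1,\dots,s_N$ and an outer function $f$.

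1. Put
$$d\mu(t)=f(t)\phi(t)\prod_j(1-s_jt)^{-4}\,dt .$$
Compute the zeros $\tau_j$ of the $N$th orthogonal polynomial in the variable $\tau=2t/(1+t^2)$ for the measure $(1-t^2)(1+t^2)^{2N-1}d\mu$. The new points $t_j\in(-1,1)$ are given by $\tau_j=2t_j/(1+t_j^2)$.

2. Replace $f$ by the outer function with modulus
$$\Bigl(\int\frac{1-t^2}{|e^{i\theta}-t|^2}\prod_j(t-t_j)^2(1-t_jt)^2\,d\mu(t)\Bigr)^{1/p}.$$

One starts from any points and from the function corresponding to $[g_0]$. For $p=\infty$ the second operation is not needed.

EXAMPLE 6.5. Let $N=1$ and $\phi=1$, so that $t_1=0$ by uniqueness and symmetry. For $p=\infty$, (1.1) gives $c_1=\int_{-1}^1(1-t^4)\,dt=8/5$, as in Bojanov's formula. For $p=2$, the function $f$ is proportional to $\sum_{k\ge0}t^{2k}/(2k+3)$. Then (1.1) gives
$$c_1=6\sum_{k\ge0}\frac1{2k+3}\Bigl(\frac1{2k+1}-\frac1{2k+5}\Bigr)=2,$$
which is the coefficient found by orthogonal projection.

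## 7. PROPERTIES OF THE OPTIMAL SAMPLING DESIGNS

THEOREM 7.1. *Consider ordinary sampling under (L), and let $t_{1,N}<\dots<t_{N,N}$ be the optimal design of size $N$.*

(i) *If $\phi$ is even, then $t_{j,N}=-t_{N+1-j,N}$.*

(ii) *If $\tilde\phi$ also satisfies (L) and $\phi\preceq\tilde\phi$, then $t_{j,N}\le\tilde t_{j,N}$ for all $j$.*

(iii) *Consecutive designs interlace: $t_{j,N+1}<t_{j,N}<t_{j+1,N+1}$ for $1\le j\le N$.*

*Proof.* Part (i) follows from uniqueness.

(ii) Convolution with $P$ preserves $\preceq$, by the covariance argument of Lemma 3.2. The construction of Lemma 4.1, with the same $\varepsilon$ for both weights, therefore gives $g_0\preceq\tilde g_0$. Start the two iterations from $g_0\cosh^{-M}$ and $\tilde g_0\cosh^{-M}$. By Lemma 3.2(i), (2.5) and (4.2), the iterates and their nodes remain ordered. Pass to the limit with Theorem 5.1.

(iii) Here primes denote the objects of size $N+1$. We claim that
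$$e^{-2y}h'\preceq h\ \Longrightarrow\ b_j'(W_{h'})<b_j(W_h)\ \ (j\le N)\quad\text{and}\quad e^{-2y}\Phi'h'\preceq\Phi h. \tag{7.1}$$

Put $\widehat W=e^{-2x}W_{h'}$, so that $\widehat W\preceq W_h$. Let $\omega$ be the image of $e^{(1-2N)x}\widehat W\,dx$ under $u=e^{2x}$. Its moments are finite up to order $2N+1$. In the variable $u$, the equations $E_j=0$ say that $b(\widehat W)$ and $b'(W_{h'})$ are the zeros of the monic orthogonal polynomials $Q_N$ and $Q_{N+1}$ of $\omega$. These zeros interlace, so
$$b_j'(W_{h'})<b_j(\widehat W)\le b_j(W_h).$$

With $v=e^{2y}$, the same substitution gives
$$\frac{e^{-2y}\Lambda'_{W_{h'}}(y)}{\Lambda_{\widehat W}(y)}=\frac{\mathcal E_{N+1}(v)}{\mathcal E_N(v)},\qquad \mathcal E_n(v)=\frac1{Q_n(-v)^2}\int\frac{Q_n(u)^2}{u+v}\,d\omega(u).$$
Here $\mathcal E_n(v)$ is the error of the $n$-point Gauss formula on the function $1/(u+v)$. Hence $\mathcal E_N-\mathcal E_{N+1}$ is rational in $v$, with denominator $Q_N(-v)Q_{N+1}(-v)$. At infinity it is asymptotic to $\gamma v^{-2N-1}$, where $\gamma=\int Q_N^2\,d\omega$. For $v>0$ it therefore equals $\gamma/|Q_N(-v)Q_{N+1}(-v)|$, and
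$$\frac{\mathcal E_{N+1}}{\mathcal E_N-\mathcal E_{N+1}}=\frac1\gamma\Bigl|\frac{Q_N(-v)}{Q_{N+1}(-v)}\Bigr|\int\frac{Q_{N+1}(u)^2}{u+v}\,d\omega(u).$$
The quotient on the right decreases in $v$, because by interlacing its partial fractions have positive coefficients. The integral decreases too. So $\mathcal E_{N+1}/\mathcal E_N$ decreases, and
$$e^{-2y}\Lambda'_{W_{h'}}\preceq\Lambda_{\widehat W}\preceq\Lambda_{W_h}.$$
Also $e^{-2y}/C'_{b'}\preceq1/C_b$, by (2.5) and because $e^y\cosh(y-b'_{N+1})$ increases. With (4.2), this proves (7.1).

The starting functions $g_0\cosh^{-2N-2}$ and $g_0\cosh^{-2N}$ satisfy the hypothesis of (7.1). So do all the iterates, and so do their limits. Applying (7.1) to the limits gives $t_{j,N+1}<t_{j,N}$. Reflection gives the other inequality. ∎

EXAMPLE 7.2. The disc may be replaced by any convex domain $D\ne\mathbb C$ symmetric about the real axis, such as an ellipse or a strip. Let $\chi$ map the disc conformally onto $D$, with $\chi(0)$ real and $\chi'(0)>0$. Consider the processes $Y$ on $D$ for which $(Y\circ\chi)(\chi')^{1/p}\in\mathbf H^p$.

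Integrating $Y$ over a bounded interval $A\subset D\cap\mathbb R$ corresponds to the weight $\phi=(\chi')^{1/q}\mathbf 1_{\chi^{-1}(A)}$. Convexity means $\operatorname{Re}(1+z\chi''/\chi')>0$. By Herglotz's theorem there is then a probability measure $\lambda$ with
$$\log\bigl((1-t^2)\chi'(t)\bigr)=\log\chi'(0)-\int\log\frac{|1-te^{i\theta}|^2}{1-t^2}\,d\lambda(\theta).$$
The quotient equals $\cosh x-\cos\theta\sinh x$. This is a nonnegative combination of $e^x$ and $e^{-x}$, hence log-convex. So (L) holds, and Theorems 6.3 and 7.1 apply.

REMARK 7.3. Neither $p>1$ nor condition (L) can be dropped.

For $p=1$ and $\phi=1$, the function $w$ is constant. The functions $B_aF(\cdot-s)$ have zero data and the same norm as $F$, and their integrals tend to $\int Fw$ as $s\to\infty$. No estimator improves on $\alpha=0$, and every design is minimax.

For $p>1$, take $N=1$, $\nu_1=1$ and $w=w_0(\cdot-s)+w_0(\cdot+s)$, with $w_0=\mathbf 1_{[-\varepsilon,\varepsilon]}$. Let $J_0$ be the value of (2.4) for $w_0$ with no nodes, and let $F$ be the corresponding extremal function. Then
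$$J(s)\le\bigl(1+\tanh^2(\varepsilon/2)\bigr)J_0 .$$
Testing with $F(\cdot-s)+F(\cdot+s)$, or with $1$ if $p=\infty$, gives $\liminf_{s\to\infty}J(0)\ge2^{1/q}J_0$. For small $\varepsilon$ and large $s$, the origin is therefore not optimal. Since $w$ is even, there are then at least two minimax designs.
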